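\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\hv}{\widehat{\vartheta}}
\newcommand{\bv}{\overline{\vartheta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\cC}{\mathfrak{C}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cid}{\xrightarrow{\ w\ }}
\newcommand{\cip}{\xrightarrow{\ p\ }}
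\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the limit theorem for quasi-maximum likelihood estimation in cointegrated continuous-time state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasen-Hartmann and Scholz determined the asymptotic behavior of the quasi-maximum likelihood (QML) estimator for a cointegrated L\'evy-driven state space model observed on a fixed grid. The long-run parameters are estimated at rate $n$ with a mixed normal limit, and the short-run parameters at rate $\sqrt n$ with a normal limit. We give a short, self-contained proof under slightly weaker assumptions. First, we write the likelihood function as a stationary likelihood plus two explicit trend terms. A single inequality then yields the rate $n$, before consistency is known. Finally, both limit distributions are read off from one likelihood equation. No mixing, truncation or stochastic equicontinuity theorem is needed.
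\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62M10, 62F12; Secondary 60F05.

\smallskip
\noindent\emph{Keywords:} Cointegration, innovation form, Kalman filter, MCARMA process, mixed normality, quasi-maximum likelihood estimation.

\section{Introduction}

Let $L$ be a two-sided L\'evy process in $\R^m$. We consider the linear state space model
\[
\dif X(t)=AX(t)\,\dif t+B\,\dif L(t),\qquad Y(t)=CX(t),
\]
with state in $\R^N$, output in $\R^d$ and block matrices $A=\mathrm{diag}(0_{c\times c},A_2)$, $B=(B_1^\T,B_2^\T)^\T$ and $C=(C_1,C_2)$, where $0<c<d$. If the eigenvalues of $A_2$ have negative real parts, then every random vector $Z$ in $\R^c$ gives a solution
\begin{equation}\label{eq:model}
X(t)=\begin{pmatrix}Z+B_1L(t)\\ \int_{-\infty}^t\e^{A_2(t-u)}B_2\,\dif L(u)\end{pmatrix},\qquad
Y(t)=C_1Z+C_1B_1L(t)+Y_{st}(t),\qquad t\in\R,
\end{equation}
with $Y_{st}$ stationary. The process $Y$ is cointegrated, and its cointegration space is the orthogonal complement of the range of $C_1$. These processes are the cointegrated continuous-time ARMA (MCARMA) processes (see Fasen-Hartmann and Scholz~\cite{FS1}). The parameters of $C_1$ are called long-run parameters and the remaining ones short-run parameters. All are to be estimated from $Y(h),\ldots,Y(nh)$ with $h>0$ fixed.

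For stationary models, the asymptotic theory of the QML estimator is due to Schlemm and Stelzer~\cite{SS}. Bauer and Wagner~\cite{BW} and de Matos Ribeiro~\cite{Rib} treat cointegrated systems in discrete time that are driven by their own innovations. The sampled process \eqref{eq:model} is not given in that form, and its linear innovations are in general only uncorrelated. This case was settled by Fasen-Hartmann and Scholz~\cite{FS}, building on the thesis of Scholz~\cite{Sch}. They show that the QML estimator is consistent, that its long-run part converges in distribution at rate $n$, and that its short-run part is asymptotically normal at rate $\sqrt n$ (see \cite[Corollaries 3.6 and 3.9, Theorems 4.3 and 4.10]{FS}).

Their proof, the only one we know of, follows Saikkonen~\cite{Sai}. Consistency is reached in three stages, passing through the rates $n^\gamma$ with $\gamma<1$. Two score vectors and two Hessian matrices are then analyzed, each with its own equicontinuity statement. The central limit theorem for the short-run score rests on exponential mixing of Ornstein--Uhlenbeck processes and a truncation argument.

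Our purpose is to prove the same results more simply. Three observations do the work.

First, we take as stochastic trend $T_k$ the Kalman prediction of the trend under the true parameter. The pseudo-innovations then have the form
\[
\eps_k(\vt)=G(\vt)T_k+\eps_k+\sum_{j\ge1}a_j(\vt)\eps_{k-j},\qquad T_{k+1}=T_k+K_1\eps_k,
\]
with a single white noise $(\eps_k)$. Identifiability and the regularity of the limiting Hessian become statements about a sum of squares, and no bias terms arise.

Second, we compare the estimator $(\hv_{n,1},\hv_{n,2})$ with $(\vt_1^0,\hv_{n,2})$ instead of the true parameter $(\vt_1^0,\vt_2^0)$. This gives the rate $n$ at once. With the exact rate known, most terms of the likelihood equation are $O_p(n^{-1})$, and the non-stationary part of the likelihood is differentiated only once.

Third, the parameter enters only through exponentially decreasing coefficients of linear filters in an iid sequence. Bounds uniform in $\vt$ therefore follow from the triangle inequality, and the score is a martingale up to a telescoping term.

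The individual devices are known. Splitting the likelihood into a stationary and a non-stationary part, and weighing a quadratic term against a linear one, comes from \cite{Sai,FS}. The comparison point appears in the rate theorem of Radchenko~\cite[Theorem 2]{Rad}, where consistency is assumed. The facts about the Kalman filter are classical (see Anderson and Moore~\cite{AM}, and \cite{FS1} for this model), and we include their proofs. The martingale approximations are those of Phillips and Solo~\cite{PS} and Gordin~\cite{Gor}, and the argument for mixed normality is that of Johansen~\cite{Joh}. We use no result of \cite{FS,FS1,Sch,SS,Sai}. The only limit theorems we quote are the ergodic theorem and the invariance principle for martingale differences, in the forms stated in Appendix~\ref{app}.

Section~\ref{sec:qml} introduces the model and the estimator and derives the decomposition of the likelihood function. Consistency is proved in Section~\ref{sec:cons} and the limit distributions are derived in Section~\ref{sec:dist}. Section~\ref{sec:concl} concludes. The convergence of the sample moments is proved in Appendix~\ref{app}.

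\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, and $\partial_i$ for the derivative in the $i$th coordinate of $\vt$. For a function $f$ on the parameter space $\Theta$, let $|f|_p$ be the sum of the supremum norms over $\Theta$ of $f$ and its partial derivatives up to order $p$. Then $|fg|_p\le\cC|f|_p|g|_p$. The constants $\cC>0$ and $\rho\in(0,1)$ may differ between occurrences. A square matrix is \emph{stable} if its spectral radius is less than one. Symmetric matrices are ordered by positive semi-definiteness. The backshift operator is $\Bs$, and $\cid$ and $\cip$ stand for convergence in distribution and in probability.

\section{Quasi-maximum likelihood estimation}\label{sec:qml}

\subsection{Parametric model}

Let the matrices $A_\vt,B_\vt,C_\vt$, with the block structure above, and the covariance matrix $\Sigma^L_\vt$ depend on $\vt=(\vt_1,\vt_2)\in\Theta=\Theta_1\times\Theta_2\subset\R^{s_1}\times\R^{s_2}$. The block $C_{1,\vt}$ depends only on $\vt_1$, and all other matrices only on $\vt_2$. The data follow \eqref{eq:model} with parameter $\vt^0$. We omit the index $\vt$ when $\vt=\vt^0$.

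\begin{assumption}\label{A}\mbox{}
\begin{itemize}
\item[(A1)] $\Theta$ is compact and $\vt^0$ is an interior point.
\item[(A2)] $A_\vt,B_\vt,C_\vt,\Sigma_\vt^L$ are twice continuously differentiable on a neighborhood of $\Theta$.
\item[(A3)] For all $\vt\in\Theta$, the eigenvalues of $A_{2,\vt}$ have negative real parts, $(A_{2,\vt},B_{2,\vt})$ is controllable, $B_{1,\vt}$ and $C_{1,\vt}$ have rank $c$, $C_\vt$ has rank $d$, and $\Sigma^L_\vt>0$.
\item[(A4)] $\E L(1)=0$, $\Var L(1)=\Sigma^L$, $\E\|L(1)\|^4<\infty$ and $\E\|Z\|^2<\infty$.
\end{itemize}
\end{assumption}

Our assumptions carry the same letters as their counterparts in \cite{FS}, and each is implied by its counterpart. Assumptions \ref{A}--\ref{D} remain in force once stated.

Put $X_k=X(kh)$, $Y_k=Y(kh)$, $P=(I_c,0_{c\times(N-c)})$ and
\[
\Phi_\vt=\e^{A_\vt h}=\mathrm{diag}(I_c,\e^{A_{2,\vt}h}),\qquad
\Sigma_\vt=\int_0^h\e^{A_\vt u}B_\vt\Sigma_\vt^LB_\vt^\T\e^{A_\vt^\T u}\,\dif u .
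\]
Then
\[
X_k=\Phi X_{k-1}+\xi_k,\qquad Y_k=CX_k,\qquad k\in\Z,
\]
where the $\xi_k=\int_{(k-1)h}^{kh}\e^{A(kh-u)}B\,\dif L(u)$ are iid and centered with covariance matrix $\Sigma$. They have finite fourth moments, since $\xi_1=BL(h)+\int_0^hA\e^{A(h-u)}BL(u)\,\dif u$. Moreover, $\E\|X_k\|^2\le\cC(1+|k|)$.

\subsection{Innovation form and pseudo-innovations}

The steady-state Kalman filter is defined by the Riccati equation
\[
\Omega_\vt=\Phi_\vt\Omega_\vt\Phi_\vt^\T-K_\vt V_\vt K_\vt^\T+\Sigma_\vt,\qquad
V_\vt=C_\vt\Omega_\vt C_\vt^\T,\qquad K_\vt=\Phi_\vt\Omega_\vt C_\vt^\T V_\vt^{-1}.
\]
We set $F_\vt=\Phi_\vt-K_\vt C_\vt$ and split $K_\vt$ into the upper block $K_{1,\vt}=PK_\vt$ and the lower block $K_{2,\vt}$.

\begin{lemma}\label{lem:ric}
The Riccati equation has exactly one solution $\Omega_\vt\ge0$ with $V_\vt>0$. It is twice continuously differentiable near $\Theta$, the matrix $F_\vt$ is stable, and
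\begin{equation}\label{eq:lyap}
\Omega_\vt=F_\vt\Omega_\vt F_\vt^\T+\Sigma_\vt,\qquad F_\vt\Omega_\vt C_\vt^\T=0 .
\end{equation}
\end{lemma}

\begin{proof}
The conditions in (A3) are open, so they hold near $\Theta$. Fix $\vt$ there and suppress it. A left eigenvector of $A$ is either $(x,0)$, or $(0,y)$ with $y$ a left eigenvector of $A_2$. Neither annihilates $B$. By the eigenvector test $(A,B)$ is controllable, and so $\Sigma>0$.

Let $\mathcal R(\Omega)$ be the right-hand side of the Riccati equation and $K(\Omega)$ the gain belonging to $\Omega$. For every $H\in\R^{N\times d}$, completing the square gives
\begin{equation}\label{eq:square}
\mathcal R_H(\Omega):=(\Phi-HC)\Omega(\Phi-HC)^\T+\Sigma=\mathcal R(\Omega)+(H-K(\Omega))\,C\Omega C^\T(H-K(\Omega))^\T .
\end{equation}
Hence $\mathcal R=\min_H\mathcal R_H$ is monotone and $\mathcal R(\Sigma)\ge\Sigma$. If the upper block of $H$ is a left inverse of $C_1$ and the lower block is zero, then $\Phi-HC$ is block triangular and stable. So the increasing sequence $\mathcal R^j(\Sigma)\le\mathcal R_H^j(\Sigma)$ is bounded, and its limit is a solution.

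Every solution satisfies \eqref{eq:lyap}, by \eqref{eq:square} and the definition of $K$. If $x^*F=\lambda x^*$ with $x\ne0$, then $(1-|\lambda|^2)x^*\Omega x=x^*\Sigma x>0$, so $F$ is stable. For a second solution $\Omega'$, \eqref{eq:square} gives $\Omega'-\Omega\le F(\Omega'-\Omega)F^\T$. Iteration yields $\Omega'\le\Omega$, and equality follows by symmetry. Finally, \eqref{eq:square} with $H=K$ shows that the derivative of $\mathcal R$ at the solution is $\Delta\mapsto F\Delta F^\T$. This map does not have the eigenvalue one, so the implicit function theorem gives the smoothness.
\end{proof}

Call a matrix power series $f(z,\vt)=\sum_{j\ge0}f_j(\vt)z^j$ \emph{regular} if, on a neighborhood of $\Theta$, the $f_j$ and their partial derivatives up to order two are continuous and bounded by $\cC\rho^j$. Sums and products of regular series are regular, and so is
\[
\widetilde f(z,\vt):=\frac{f(z,\vt)-f(1,\vt)}{1-z}=-\sum_{j\ge0}\Big(\sum_{i>j}f_i(\vt)\Big)z^j .
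\]
The series $(I-F_\vt z)^{-1}$ is regular. Indeed, on a compact neighborhood of $\Theta$ the spectral radius of $F_\vt$ stays below some $\rho<1$, and we can differentiate Cauchy's formula for $F_\vt^j$ on the circle $|z|=1/\rho$. If $f$ is regular and $\E\|x_k\|^2\le\cC(1+|k|)$, then $f(\Bs,\vt)x_k$ converges absolutely, almost surely and in $L^2$. Such filters may be composed like power series and differentiated twice term by term.

The \emph{pseudo-innovations} are
\[
\eps_k(\vt)=\ell(\Bs,\vt)Y_k,\qquad \ell(z,\vt)=I_d-zC_\vt(I-F_\vt z)^{-1}K_\vt .
\]

\begin{lemma}\label{lem:one}
We have $\ker\ell(1,\vt)=\im C_{1,\vt}$, \ $K_{1,\vt}C_\vt(I-F_\vt)^{-1}=P$ \ and \ $K_{1,\vt}\ell(1,\vt)=0$.
\end{lemma}

\begin{proof}
Suppress $\vt$. From $I-F=I-\Phi+KC$ we get $P(I-F)=K_1C$ and $(I-F)P^\T=KC_1$. The first identity gives the last two claims, and the second gives $\ell(1)C_1=0$. Conversely, if $\ell(1)y=0$, then $y=Cx$ with $x=(I-F)^{-1}Ky$. Thus $(I-F)x=KCx$, that is, $\Phi x=x$. Hence $x\in\im P^\T$ and $y\in\im C_1$.
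\end{proof}

Now define
\[
D_k=\sum_{j\ge0}F^j\xi_{k-j},\qquad \eps_k=CD_k,\qquad T_k=P(X_k-D_k),\qquad G(\vt)=\ell(1,\vt)C_1 .
\]

\begin{proposition}\label{prop:dec}
The sequence $(\eps_k)$ is a white noise with covariance matrix $V$. It satisfies $\eps_k=\eps_k(\vt^0)$ and $T_{k+1}=T_k+K_1\eps_k$. There is a regular series $a$ with $a_0\equiv I_d$ such that
\begin{equation}\label{eq:dec}
\eps_k(\vt)=G(\vt)T_k+e_k(\vt),\qquad e_k(\vt):=a(\Bs,\vt)\eps_k .
\end{equation}
If $\vt_1=\vt_1^0$, then $G(\vt)=0$ and $a(z,\vt)=\ell(z,\vt)\ell(z,\vt^0)^{-1}$ for $|z|<1$.
\end{proposition}

\begin{proof}
By \eqref{eq:lyap}, $\Var D_k=\Omega$. So $\E[\eps_{k+j}\eps_k^\T]=CF^j\Omega C^\T$, which equals $V$ for $j=0$ and vanishes for $j\ge1$. The sequence $X_k^*=X_k-D_k$ satisfies $Y_k=CX_k^*+\eps_k$ and
\begin{equation}\label{eq:inn}
X_{k+1}^*=\Phi X_k-FD_k=\Phi X_k^*+K\eps_k=FX_k^*+KY_k .
\end{equation}
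Iterating the last form gives $X_k^*=\sum_{j\ge1}F^{j-1}KY_{k-j}$, whence $\eps_k=\eps_k(\vt^0)$. The upper block of $X^*_{k+1}=\Phi X^*_k+K\eps_k$ is the recursion for $T_k$. Solving the lower block gives
\begin{equation}\label{eq:Y}
Y_k=C_1T_k+\psi(\Bs)\eps_k,\qquad \psi(z)=I_d+zC_2(I-\e^{A_2h}z)^{-1}K_2 .
\end{equation}
Apply $\ell(\Bs,\vt)=\ell(1,\vt)+\widetilde\ell(\Bs,\vt)(1-\Bs)$ to \eqref{eq:Y}. This yields \eqref{eq:dec} with
\[
a(z,\vt)=\ell(z,\vt)\psi(z)+z\,\widetilde\ell(z,\vt)C_1K_1 .
\]
If $\vt_1=\vt_1^0$, then $G(\vt)=0$ by Lemma~\ref{lem:one}, so $a(z,\vt)=\ell(z,\vt)\Psi(z)$ with $\Psi(z)=\psi(z)+\frac z{1-z}C_1K_1$. At $\vt^0$, \eqref{eq:dec} reads $a(\Bs,\vt^0)\eps_k=\eps_k$. Since $(\eps_k)$ is white and $V>0$, this forces $a(z,\vt^0)=I_d$. Hence $\Psi(z)=\ell(z,\vt^0)^{-1}$.
\end{proof}

\subsection{The likelihood function}

Given a starting value $\widehat X_1(\vt)$, let
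$\widehat X_{k+1}(\vt)=F_\vt\widehat X_k(\vt)+K_\vt Y_k$ and $\widehat\eps_k(\vt)=Y_k-C_\vt\widehat X_k(\vt)$ for $k\ge1$.
The \emph{QML estimator} $\hv_n=(\hv_{n,1},\hv_{n,2})$ is any measurable minimizer over $\Theta$ of
\[
\hL_n(\vt)=d\log2\pi+\log\det V_\vt+\frac1n\sum_{k=1}^n\widehat\eps_k(\vt)^\T V_\vt^{-1}\widehat\eps_k(\vt).
\]

\begin{assumption}\label{B}
The starting value has first-order partial derivatives, and $\E|\widehat X_1|_1^2<\infty$.
\end{assumption}

Let $\mathcal L_n$ be the same function with $\eps_k(\vt)$ in place of $\widehat\eps_k(\vt)$, and put $R_n=\hL_n-\mathcal L_n$. Further, define
\begin{gather*}
q_k(\vt)=d\log2\pi+\log\det V_\vt+e_k(\vt)^\T V_\vt^{-1}e_k(\vt),\qquad Q(\vt)=\E q_0(\vt),\\
Q_n(\vt)=\frac1n\sum_{k=1}^nq_k(\vt),\qquad S_n(\vt)=\frac1n\sum_{k=1}^ne_k(\vt)T_k^\T,\qquad M_n=\frac1{n^2}\sum_{k=1}^nT_kT_k^\T .
\end{gather*}
Inserting \eqref{eq:dec} gives the identity on which the proof rests:
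\begin{equation}\label{eq:L}
\hL_n(\vt)=Q_n(\vt)+R_n(\vt)+2\tr\big(G(\vt)^\T V_\vt^{-1}S_n(\vt)\big)+n\tr\big(G(\vt)^\T V_\vt^{-1}G(\vt)M_n\big).
\end{equation}
The next proposition, proved in Appendix~\ref{app}, contains all that we need about the random terms.

\begin{proposition}\label{prop:mom}\mbox{}
\begin{itemize}
\item[(a)] $Q$ is twice continuously differentiable and $|Q_n-Q|_2\to0$ almost surely.
\item[(b)] $|R_n|_1=O_p(n^{-1})$ and $|S_n|_1=O_p(1)$.
\item[(c)] The limit $\mathcal I=\lim_{n\to\infty}n\Var(\nabla_{\vt_2}Q_n(\vt^0))$ exists, and
\[
\Big(S_n(\vt^0),\,M_n,\,\sqrt n\,\nabla_{\vt_2}(Q_n-Q)(\vt^0)\Big)\cid\Big(\int_0^1\dif W\,U^\T,\,M,\,\mathcal J_2\Big).
\]
Here $W$ is a Brownian motion with covariance matrix $V$, $U=K_1W$, the matrix $M=\int_0^1UU^\T\dif r$ is almost surely positive definite, and $\mathcal J_2\sim\mathcal N(0,\mathcal I)$.
\end{itemize}
\end{proposition}

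\subsection{Identifiability}

Let the columns of $C_{1,\vt}^\perp$ be an orthonormal basis of $(\im C_{1,\vt})^\perp$.

\begin{assumption}\label{C}
For some $\cC^*>0$ and all $\vt\in\Theta$ we have $\|C_{1,\vt}^{\perp\T}C_1\|\ge\cC^*\|\vt_1-\vt_1^0\|$.
\end{assumption}

\begin{lemma}\label{lem:G}
There is a $\kappa>0$ with $\|G(\vt)\|\ge\kappa\|\vt_1-\vt_1^0\|$ on $\Theta$. The matrices $G_i:=\partial_iG(\vt^0)$, $i\le s_1$, are linearly independent and satisfy $K_1G_i=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:one}, $\ell(1,\vt)$ has constant rank $d-c$. Its smallest non-zero singular value is therefore continuous, and at least some $\sigma>0$ on $\Theta$. Since the kernel is $\im C_{1,\vt}$, we get $\|G(\vt)\|\ge\sigma\|C_{1,\vt}^{\perp\T}C_1\|$, which proves the bound. Taking directional derivatives at $\vt^0$ gives $\|\sum_ix_iG_i\|\ge\kappa\|x\|$ for $x\in\R^{s_1}$. For the last claim, differentiate $K_{1,\vt}G(\vt)=0$ at $\vt^0$, where $G$ vanishes.
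\end{proof}

\begin{assumption}\label{D}
If $\vt=(\vt_1^0,\vt_2)\in\Theta$ and $\vt_2\ne\vt_2^0$, then $\ell(\cdot,\vt)\ne\ell(\cdot,\vt^0)$ or $V_\vt\ne V$.
\end{assumption}

\begin{lemma}\label{lem:Q}
We have $\nabla_\vt Q(\vt^0)=0$, and $\vt_2^0$ is the only minimizer of $Q(\vt_1^0,\cdot)$ on $\Theta_2$.
\end{lemma}

\begin{proof}
Since $(\eps_k)$ is white and $a_0=I_d$,
\begin{equation}\label{eq:Q}
Q(\vt)=d\log2\pi+\big[\log\det V_\vt+\tr(V_\vt^{-1}V)\big]+\sum_{j\ge1}\big\|V_\vt^{-1/2}a_j(\vt)V^{1/2}\big\|^2 .
\end{equation}
The bracket equals $\log\det V+\sum_i(\lambda_i-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $V_\vt^{-1/2}VV_\vt^{-1/2}$. It is minimal exactly when $V_\vt=V$. The series vanishes at $\vt^0$. So the interior point $\vt^0$ minimizes $Q$ over all of $\Theta$. Any other minimizer has $V_\vt=V$ and $a(\cdot,\vt)=I_d$. For $\vt_1=\vt_1^0$ this is ruled out by Proposition~\ref{prop:dec} and Assumption~\ref{D}.
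\end{proof}

\section{Consistency of the QML estimator}\label{sec:cons}

Put $\bv_n=(\vt_1^0,\hv_{n,2})$, which lies in the product set $\Theta$. For any $f$ with $|f|_1<\infty$ we have
\begin{equation}\label{eq:mv}
\|f(\hv_n)-f(\bv_n)\|\le\cC\,|f|_1\,\|\hv_{n,1}-\vt_1^0\|,
\end{equation}
with $\cC$ independent of $f$. To see this, fix a cube in $\Theta_1$ centered at $\vt_1^0$. If $\hv_{n,1}$ lies in the cube, use the mean value inequality in each coordinate. Otherwise $\|\hv_{n,1}-\vt_1^0\|$ is bounded below, and the left-hand side is at most $2|f|_1$.

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{A}--\ref{D}, \ $\hv_{n,1}-\vt_1^0=O_p(n^{-1})$ and $\hv_{n,2}\cip\vt_2^0$.
\end{theorem}

\begin{proof}
Let $\delta_n=\|\hv_{n,1}-\vt_1^0\|$, and let $H_n$ be the sum of the first three terms on the right of \eqref{eq:L}. By Proposition~\ref{prop:mom}(a,b), $|H_n|_1=O_p(1)$. The fourth term vanishes at $\bv_n$, and Lemma~\ref{lem:G} bounds it from below at $\hv_n$. Thus $\hL_n(\hv_n)\le\hL_n(\bv_n)$ and \eqref{eq:mv} imply
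\[
\frac{\kappa^2\lambda_{\min}(M_n)}{\sup_{\vt\in\Theta}\|V_\vt\|}\;n\delta_n^2\ \le\ H_n(\bv_n)-H_n(\hv_n)\ \le\ \cC\,|H_n|_1\,\delta_n .
\]
By Proposition~\ref{prop:mom}(c), $\lambda_{\min}(M_n)$ converges in distribution to a strictly positive random variable. Hence $n\delta_n=O_p(1)$.

Now \eqref{eq:mv} gives $G(\hv_n)=O_p(n^{-1})$. By \eqref{eq:L}, $\hL_n-Q_n$ is therefore $O_p(n^{-1})$ both at $\hv_n$ and at $\vt^0$, so that $Q_n(\hv_n)\le Q_n(\vt^0)+o_p(1)$. With Proposition~\ref{prop:mom}(a) and \eqref{eq:mv} we obtain $Q(\bv_n)\le Q(\vt^0)+o_p(1)$. The continuous function $Q(\vt_1^0,\cdot)$ has the unique minimizer $\vt_2^0$ on the compact set $\Theta_2$, so $\hv_{n,2}\cip\vt_2^0$.
\end{proof}

\section{Asymptotic distributions of the QML estimator}\label{sec:dist}

By Theorem~\ref{thm:cons}, with probability tending to one $\hv_n$ lies in an open ball around $\vt^0$ that is contained in $\Theta$. We work on this event, on which $\partial_i\hL_n(\hv_n)=0$ for all $i$. Differentiate \eqref{eq:L} at $\hv_n$. The terms in which the derivative falls on neither $Q_n$ nor $G$ are
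\[
\partial_iR_n,\qquad 2\tr\big(G^\T\partial_i(V_\vt^{-1}S_n)\big),\qquad n\tr\big(G^\T\partial_i(V_\vt^{-1})\,GM_n\big).
\]
All three are $O_p(n^{-1})$, by Proposition~\ref{prop:mom} and $G(\hv_n)=O_p(n^{-1})$. This leaves the likelihood equation
\begin{equation}\label{eq:foc}
\partial_iQ_n(\hv_n)+2\tr\Big(\partial_iG(\hv_n)^\T V_{\hv_n}^{-1}\big[S_n(\hv_n)+nG(\hv_n)M_n\big]\Big)=O_p(n^{-1}),\qquad i=1,\ldots,s_1+s_2 .
\end{equation}
The first term is negligible for the long-run coordinates, and the second for the short-run coordinates.

\subsection{The long-run parameter estimator}

With $W$ and $U$ from Proposition~\ref{prop:mom}, define for $i,j\le s_1$
\begin{equation}\label{eq:JZ}
[\mathcal J_1]_i=2\int_0^1(G_iU)^\T V^{-1}\dif W,\qquad [Z_1]_{i,j}=2\int_0^1(G_iU)^\T V^{-1}G_jU\,\dif r .
\end{equation}

\begin{theorem}\label{thm:long}
Under Assumptions \ref{A}--\ref{D}, the matrix $Z_1$ is almost surely positive definite and
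\[
n(\hv_{n,1}-\vt_1^0)\cid-Z_1^{-1}\mathcal J_1 .
\]
Conditionally on $U$, the limit has the distribution $\mathcal N(0,2Z_1^{-1})$.
\end{theorem}

\begin{proof}
Let $x_n=n(\hv_{n,1}-\vt_1^0)=O_p(1)$ and $i\le s_1$. By Proposition~\ref{prop:mom}(a) and Lemma~\ref{lem:Q}, $\partial_iQ_n(\hv_n)\cip\partial_iQ(\vt^0)=0$. The mean value theorem, together with $|S_n|_1=O_p(1)$ and $G(\bv_n)=0$, gives
\[
S_n(\hv_n)=S_n(\vt^0)+o_p(1),\qquad nG(\hv_n)=\sum_{j\le s_1}x_{n,j}G_j+o_p(1).
\]
So \eqref{eq:foc} becomes the linear system
\[
2\tr\big(G_i^\T V^{-1}S_n(\vt^0)\big)+\sum_{j\le s_1}2\tr\big(G_i^\T V^{-1}G_jM_n\big)\,x_{n,j}=o_p(1),\qquad i\le s_1 .
\]
By Proposition~\ref{prop:mom}(c), its constant term and its matrix converge jointly in distribution to $(\mathcal J_1,Z_1)$. For $x\ne0$, Lemma~\ref{lem:G} and $M>0$ give $x^\T Z_1x=2\|V^{-1/2}(\sum_ix_iG_i)M^{1/2}\|^2>0$. The convergence now follows from the continuous mapping theorem.

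The cross-covariance matrix of the Brownian motions $U=K_1W$ and $G_i^\T V^{-1}W$ is $K_1G_i=0$. Thus $U$ is independent of $(G_i^\T V^{-1}W)_{i\le s_1}$. Given $U$, the vector $\mathcal J_1$ is therefore centered normal with covariance matrix $2Z_1$, which proves the last claim.
\end{proof}

\begin{remark}
This is the limit in \cite[Theorem 4.3]{FS}. There one writes $\ell(z,\vt)=-\Pi(\vt)z+(1-z)\mathsf k(z,\vt)$, and $(W_1,W_2)$ is the Brownian limit of the normalized partial sums of $(\Delta Y_k,Y_{st}(kh))$, where $\Delta=1-\Bs$. The limit in \cite{FS} is \eqref{eq:JZ} with three changes, none of which alters it.
\begin{itemize}
\item[(i)] $W$ is replaced by $\mathsf k(1,\vt^0)W_1-\Pi(\vt^0)W_2$. Since $\eps_k=\mathsf k(\Bs,\vt^0)\Delta Y_k-\Pi(\vt^0)Y_{st}((k-1)h)$, this is the Brownian limit of the partial sums of $\eps_k$. By Step~2 in Appendix~\ref{app}, so is $W$.
\item[(ii)] $G_iU$ is replaced by $-\partial_i\Pi(\vt^0)W_1$. These agree because $\Pi(\vt)=-\ell(1,\vt)$ and, by \eqref{eq:Y}, $W_1=C_1U$.
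\item[(iii)] A constant is added to $[\mathcal J_1]_i$. It is linear in the covariances of $\eps_k$ with $\Delta Y_{k-j}$, $j\ge1$, and with $\partial_i\mathsf k(\Bs,\vt^0)\Delta Y_k$. By \eqref{eq:Y} and $\mathsf k(0,\vt)=I_d$, these variables are linear in $\eps_{k-1},\eps_{k-2},\ldots$, so the constant is zero.
\end{itemize}
\end{remark}

\subsection{The short-run parameter estimator}

Assumption E of \cite{FS} serves to make $Z_1$ invertible, and Lemma~\ref{lem:G} has made it unnecessary. For the short-run parameters we use the same rank condition as \cite{FS}.

\setcounter{assumption}{5}
\begin{assumption}\label{F}
For some $j_0$, the Jacobian of $(C_\vt K_\vt,\,C_\vt F_\vt K_\vt,\ldots,C_\vt F_\vt^{j_0}K_\vt,\,V_\vt)$ with respect to $\vt_2$ has rank $s_2$ at $\vt^0$.
\end{assumption}

Let $Z_{st}=\nabla^2_{\vt_2}Q(\vt^0)$. Since $\mathcal L_n(\vt_1^0,\cdot)=Q_n(\vt_1^0,\cdot)$, the matrix $Z_{st}$ is the limit of $\nabla_{\vt_2}^2\mathcal L_n(\vt^0)$, and $\mathcal I$ is the asymptotic covariance matrix of $\sqrt n\,\nabla_{\vt_2}\mathcal L_n(\vt^0)$. They are thus the matrices of \cite[Theorem 4.10]{FS}.

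\begin{theorem}\label{thm:short}
Under Assumptions \ref{A}--\ref{D} and \ref{F}, the matrix $Z_{st}$ is positive definite and
\[
\sqrt n(\hv_{n,2}-\vt_2^0)\cid-Z_{st}^{-1}\mathcal J_2\sim\mathcal N\big(0,Z_{st}^{-1}\mathcal IZ_{st}^{-1}\big),
\]
jointly with the convergence in Theorem~\ref{thm:long}.
\end{theorem}

\begin{proof}
Let a dot denote the derivative at $\vt^0$ in a direction $(0,x)$ with $x\in\R^{s_2}$. Since $a_j(\vt^0)=0$ for $j\ge1$, differentiating \eqref{eq:Q} twice gives
\[
x^\T Z_{st}x=\|V^{-1/2}\dot VV^{-1/2}\|^2+2\sum_{j\ge1}\|V^{-1/2}\dot a_jV^{1/2}\|^2 .
\]
If this vanishes, then $\dot V=0$ and, by Proposition~\ref{prop:dec}, $\dot\ell(z)=\dot a(z)\ell(z,\vt^0)=0$. The coefficient of $z^{j+1}$ in $\ell(z,\vt)$ is $-C_\vt F_\vt^jK_\vt$, so Assumption~\ref{F} forces $x=0$. Hence $Z_{st}>0$.

Let $i>s_1$. As $G(\vt_1^0,\cdot)=0$, we have $\partial_iG(\bv_n)=0$, and \eqref{eq:mv} gives $\partial_iG(\hv_n)=O_p(n^{-1})$. The square bracket in \eqref{eq:foc} is $O_p(1)$, so $\partial_iQ_n(\hv_n)=O_p(n^{-1})$. By \eqref{eq:mv} again, $\partial_iQ_n(\bv_n)=O_p(n^{-1})$. Taylor's formula in $\vt_2$ and Proposition~\ref{prop:mom}(a) turn this into
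\[
\nabla_{\vt_2}Q_n(\vt^0)+\big(Z_{st}+o_p(1)\big)(\hv_{n,2}-\vt_2^0)=O_p(n^{-1}).
\]
Multiply by $\sqrt n$ and apply Proposition~\ref{prop:mom}(c), recalling that $\nabla_{\vt_2}Q(\vt^0)=0$. The convergence is joint because that in Proposition~\ref{prop:mom}(c) is.
\end{proof}

\section{Conclusion}\label{sec:concl}

Theorems \ref{thm:cons}, \ref{thm:long} and \ref{thm:short} contain the consistency, the super-consistency and both limit distributions obtained by Fasen-Hartmann and Scholz~\cite{FS}. All of them come from the identity \eqref{eq:L}. The argument also gives joint convergence and the conditional covariance matrix $2Z_1^{-1}$ of the mixed normal limit. It does not use third derivatives, moments beyond the fourth, independence of the starting values from $L$, or Assumption E of \cite{FS}. Observability and the Kalman--Bertram criterion are not used either, although they remain relevant when Assumptions \ref{D} and \ref{F} are checked for a given parametrization. As in \cite{FS}, the cointegration rank is taken as known.

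\appendix
\section{Auxiliary results}\label{app}

\subsection{Two classical limit theorems}

\emph{Ergodic theorem} (Ranga Rao~\cite{Rao}). Let $(f_k)$ be a stationary ergodic sequence of random continuous functions on a compact set, with $\E\sup\|f_0\|<\infty$. Then $n^{-1}\sum_{k=1}^nf_k\to\E f_0$ uniformly, almost surely.

\medskip\noindent
\emph{Invariance principle} (Jacod and Shiryaev~\cite[Theorem VIII.3.33]{JS} with Kurtz and Protter~\cite[Theorem 2.2]{KP}). Let $(\zeta_k)$ be a stationary ergodic sequence of square-integrable vector martingale differences. Put $\Lambda_k=\zeta_1+\dots+\zeta_k$, and let $W_\zeta$ be a Brownian motion with covariance matrix $\Var\zeta_0$. Then, jointly,
\[
\frac{\Lambda_{\lfloor n\,\cdot\rfloor}}{\sqrt n}\cid W_\zeta,\qquad
\frac1{n^2}\sum_{k=1}^n\Lambda_{k-1}\Lambda_{k-1}^\T\cid\int_0^1W_\zeta W_\zeta^\T\dif r,\qquad
\frac1n\sum_{k=1}^n\zeta_k\Lambda_{k-1}^\T\cid\int_0^1\dif W_\zeta\,W_\zeta^\T .
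\]

\subsection{Proof of Proposition~\ref{prop:mom}}

Every stationary sequence below is a fixed function of $(\xi_k,\xi_{k-1},\ldots)$ and hence ergodic. For regular $f$ we use the bound $|f(\Bs,\cdot)x_k|_2\le\cC\sum_{j\ge0}\rho^j\|x_{k-j}\|$, which also holds on a neighborhood of $\Theta$.

\medskip\noindent\textbf{Step 1: $Q_n$ and $R_n$.}
The bound gives $\E|e_0|_2^2<\infty$, so $\E|q_0|_2<\infty$, and $Q$ may be differentiated twice under the expectation. The ergodic theorem, applied to $q_k$ and its derivatives, proves (a).

Solving the recursion for $\widehat X_k(\vt)$ gives
\[
r_k(\vt):=\widehat\eps_k(\vt)-\eps_k(\vt)=C_\vt F_\vt^{k-1}\Big(\sum_{j\ge0}F_\vt^jK_\vt Y_{-j}-\widehat X_1(\vt)\Big).
\]
Thus $\E|r_k|_1^2\le\cC\rho^{2k}$ by Assumption~\ref{B}, while $\E|\eps_k(\cdot)|_1^2\le\cC k$ for $k\ge1$. Since
$nR_n(\vt)=\sum_{k=1}^nr_k(\vt)^\T V_\vt^{-1}\big(r_k(\vt)+2\eps_k(\vt)\big)$,
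the Cauchy--Schwarz inequality yields $\E|nR_n|_1\le\cC\sum_{k\ge1}\rho^k\sqrt k<\infty$. This is the first part of (b).

\medskip\noindent\textbf{Step 2: $S_n$ and $M_n$.}
We have $e_k(\vt)=b(\Bs,\vt)\xi_k$ with the regular series $b(z,\vt)=a(z,\vt)C(I-Fz)^{-1}$. With $g_k(\vt)=\widetilde b(\Bs,\vt)\xi_k$ this reads
\begin{equation}\label{eq:BN}
e_k(\vt)=b(1,\vt)\xi_k+g_k(\vt)-g_{k-1}(\vt),\qquad \E|g_0|_1^2<\infty .
\end{equation}
Summation by parts and $T_{k+1}-T_k=K_1\eps_k$ give
\begin{equation}\label{eq:S}
S_n(\vt)=b(1,\vt)\,\frac1n\sum_{k=1}^n\xi_kT_k^\T-\frac1n\sum_{k=1}^ng_k(\vt)\eps_k^\T K_1^\T+\frac{g_n(\vt)T_{n+1}^\T-g_0(\vt)T_1^\T}n .
\end{equation}
The expected $|\cdot|_1$-norm of the second term is $O(1)$, and that of the third is $O(n^{-1/2})$. At the true parameter $g_k(\vt^0)=-C(I-F)^{-1}FD_k$, so by \eqref{eq:lyap}
\[
\E[g_k(\vt^0)\eps_k^\T]=-C(I-F)^{-1}F\Omega C^\T=0 .
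\]
By the ergodic theorem, the second term in \eqref{eq:S} therefore tends to zero at $\vt^0$.

Let $\Xi_k=\xi_1+\dots+\xi_k$. By \eqref{eq:inn}, $T_k-P\Xi_{k-1}=Z-PFD_{k-1}$ for $k\ge1$, which is bounded in $L^2$. The averages of $\xi_k$ and of $\xi_kD_{k-1}^\T$ tend to zero by the ergodic theorem. Consequently,
\begin{equation}\label{eq:rw}
\frac1n\sum_{k=1}^n\xi_kT_k^\T=\frac1n\sum_{k=1}^n\xi_k\Xi_{k-1}^\T P^\T+o_p(1),\qquad
M_n=\frac1{n^2}\sum_{k=1}^nP\Xi_{k-1}\Xi_{k-1}^\T P^\T+o_p(1).
\end{equation}
By the invariance principle, these converge in distribution to $\int_0^1\dif W_\xi(PW_\xi)^\T$ and $\int_0^1PW_\xi(PW_\xi)^\T\dif r$. In particular, \eqref{eq:S} gives $|S_n|_1=O_p(1)$, which completes (b).

Put $W=b(1,\vt^0)W_\xi=C(I-F)^{-1}W_\xi$. By \eqref{eq:BN}, $\sum_{k=1}^n\eps_k-b(1,\vt^0)\Xi_n$ is bounded in $L^2$. So $W$ is the Brownian limit of the partial sums of the white noise $(\eps_k)$, and its covariance matrix is $V$. By Lemma~\ref{lem:one}, $PW_\xi=K_1W=U$. This identifies the limits of $S_n(\vt^0)$ and $M_n$ in (c). The covariance matrix $P\Sigma P^\T$ of $U$ is positive definite. Hence $U(1/c),U(2/c),\ldots,U(1)$ almost surely span $\R^c$, and $M>0$ by continuity of $U$.

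\medskip\noindent\textbf{Step 3: the short-run score.}
Let $\mathcal F_k=\sigma(\xi_j:j\le k)$ and $u_k=\nabla_{\vt_2}(q_k-Q)(\vt^0)$. Stack $\eps_k$ and the derivatives $\partial_ie_k(\vt^0)$ into one vector $v_k=\sum_{j\ge0}f_j\xi_{k-j}$, where $\|f_j\|\le\cC\rho^j$. Then $u_k$ is a linear function of $v_kv_k^\T-\E[v_kv_k^\T]$. For $k\ge0$, the tail $w_k=\sum_{j\ge k}f_j\xi_{k-j}$ is $\mathcal F_0$-measurable, and $v_k-w_k$ is centered and independent of $\mathcal F_0$. Therefore
\[
\E[v_kv_k^\T\mid\mathcal F_0]-\E[v_kv_k^\T]=w_kw_k^\T-\E[w_kw_k^\T],
\]
and so $\|\E[u_k\mid\mathcal F_0]\|_{L^2}\le\cC\|w_k\|_{L^4}^2\le\cC\rho^{2k}$. It follows that $p_k=\sum_{j\ge1}\E[u_{k+j}\mid\mathcal F_k]$ converges in $L^2$. The sequence $\mu_k=u_k+p_k-p_{k-1}$ is stationary and square-integrable with $\E[\mu_k\mid\mathcal F_{k-1}]=0$, and
\begin{equation}\label{eq:score}
\sqrt n\,\nabla_{\vt_2}(Q_n-Q)(\vt^0)=\frac1{\sqrt n}\sum_{k=1}^n\mu_k+\frac{p_0-p_n}{\sqrt n}.
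\end{equation}
The last term tends to zero in $L^2$, so $\mathcal I$ exists and equals $\Var\mu_0$. Finally, apply the invariance principle to $\zeta_k=(\xi_k^\T,\mu_k^\T)^\T$. With \eqref{eq:S}, \eqref{eq:rw} and \eqref{eq:score}, it gives the joint convergence in (c), where $\mathcal J_2=W_\mu(1)$. \qed

\end{document}
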